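# Stabilization over a fortified channel without a decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small amount of noiseless feedback lets a noisy symmetric channel reach the focusing bound for moment stabilization, provided that the controller decodes long codewords. This paper asks what remains if the controller is only linear in the noisy outputs, with gains set by the noiseless bits. The setting is a scalar plant with bounded disturbances and a discrete memoryless channel. Without the noiseless bits, a linear controller stabilizes no unstable plant if all transition probabilities are positive. With them, however low their rate, a memoryless controller reaches a positive threshold on every channel of positive capacity. For every moment, that threshold is at least $1/10$ of the focusing bound on binary-input symmetric channels, and at least $3/8$ of it on binary symmetric channels. As the noiseless rate vanishes, some loss is unavoidable on binary-input symmetric channels with three or more likelihood ratios, and on sufficiently noisy binary symmetric channels.

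## I. Introduction

In a distributed control system, the unit that drives the actuator is often the one least able to compute. It therefore matters how much of a communication scheme has to live at that end. For some channels the answer is very little. Over a noiseless link, the controller need only rescale what it receives [4], [5]. Over a power-constrained Gaussian channel, linear observers and controllers suffice [6], in close parallel with the Schalkwijk–Kailath scheme [7], [8].

Noisy discrete channels have called for more. Sahai and Mitter showed that holding the $\eta$-th moment of a plant with unstable gain $\lambda$ is a problem of anytime communication [2]. Sahai's focusing bound [3] then limits $\ln\lambda$ on a symmetric channel to $C_\eta=E_0(\eta)/\eta$, where

$$E_0(\eta)=\max_{q}\,-\ln\sum_b\Big[\sum_a q_aP(b|a)^{\frac1{1+\eta}}\Big]^{1+\eta} \tag{1}$$

is Gallager's function [9]. In [1], Sahai fortified the channel with one noiseless bit every $k$ steps and stabilized every plant with $\ln\lambda<C_\eta$, whatever the value of $k$. The focusing bound for the fortified channel is $C_\eta+(\ln 2)/k$, so this is optimal as $k$ grows.

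The controller in [1] searches a codebook whose size is exponential in $k$. Later work keeps a decoder in one form or another. Sukhavasi and Hassibi use codes that are linear over a finite field [10], and Lalitha, Khina and Javidi track a posterior distribution [11]. The constructions in Zong's recent determination of the fixed-length feedback reliability function also leave the receiver unrestricted [12].

In control theory, however, a supervisor usually means a slow logic that switches among *linear* controllers [13]. That suggests a question about [1] which does not seem to have been asked. Can the noiseless bits replace the decoder? Over a binary symmetric channel with outputs $B_t=\pm1$, the controller would be

$$U_t=K_tB_t+V_t,$$

with the gain $K_t$ and the bias $V_t$ set by the noiseless bits alone.

Neither link is promising by itself. The noiseless one supports only $\ln\lambda\le(\ln2)/k$, and we show that the noisy one supports nothing with such a controller. Together they support a fixed fraction of $C_\eta$ for every $k$. We also show that linear controllers cannot in general recover all of $C_\eta$.

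Several ingredients are borrowed. Nonuniform sampling and feedback through the plant come from [1], [2], and rescaling by side information is the zooming of [5]. Linear refinement from signs, with its factor $2/\pi$, appears in the sign-of-innovations filter [14]. Combining a random rotation, signs and one scale factor appears in distributed mean estimation [15]. The new step is to run such a vector scheme inside a single scalar plant, and to let the supervisor end it with exactly zero error.

Section II gives the definitions and Section III the stabilizing scheme. Section IV proves the two impossibility results, and Section V says what is left open.

## II. Preliminaries

The plant is

$$X_{t+1}=\lambda X_t+U_t+W_t,\qquad X_0=0, \tag{2}$$

with $\lambda>1$, $|W_t|\le\Omega/2$ and $\Omega>0$. The observer sees only $X_t+N_t$, where $|N_t|\le\Gamma/2$. It chooses the input $A_t\in\mathcal A$ of a discrete memoryless channel (DMC) $P(b|a)$ with finite alphabets. The controller receives the output $B_t\in\mathcal B$ and then chooses $U_t$. Both are deterministic and may vary with time.

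**Definition 2.1.** The loop is *$\eta$-stable* if there is a $K$ such that $E|X_t|^\eta\le K$ for all $t$ and all admissible sequences $\{W_t\}$, $\{N_t\}$.

**Definition 2.2.** The channel is *$\frac1k$-fortified* if the observer also sends one noiseless bit at each time divisible by $k$. The bits sent up to time $t$ are denoted $S^t$.

**Definition 2.3.** A controller is *linear* if, for some real functions $h_{t,s}$,

$$U_t=\sum_{s=0}^t h_{t,s}(B_s;S^t).$$

It is *memoryless* if only the term $s=t$ is present.

A linear controller is thus any affine, time-varying filter of the indicators of the channel outputs. The noiseless bits may choose its coefficients in any way. For outputs $\pm1$, a memoryless controller is exactly a law $U_t=K_tB_t+V_t$.

**Definition 2.4.** A DMC is *binary-input symmetric* if $\mathcal A=\{\pm1\}$ and there is an involution $b\mapsto-b$ of $\mathcal B$ with $P(b|-1)=P(-b|1)$.

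For these channels the uniform $q$ is optimal in (1) [9]. The binary symmetric channel (BSC) with crossover probability $p\le1/2$ has *bias* $s=1-2p$ and capacity

$$c(s)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}\le s^2\ln2 .$$

Information is measured in nats, and $Z$ always denotes a standard Gaussian random variable.

## III. Main Result

The threshold comes from a small estimation problem. A number $\zeta$ is described with $w$ channel uses and estimated by a sum $G=\sum_{j=1}^w g_j(B_j)$. For $\beta>0$, let

$$\psi(\zeta)=\min_{a\in\mathcal A^w}\frac1\eta\ln E\Big[e^{\eta\beta(G^2/2-\zeta G)}\,\Big|\,\text{input }a\Big], \tag{3}$$

$$\Lambda_\eta=\sup_{w,\,\beta,\,g_1,\dots,g_w}\ \frac1w\Big(\frac{1+\ln\beta-\beta}{2}-E\psi(Z)\Big). \tag{4}$$

**Theorem 3.1.** *Let $P$ be any DMC and let $\eta>0$. If $\ln\lambda<\Lambda_\eta$, then for every finite $k$ some observer and memoryless controller make (2) $\eta$-stable over the $\frac1k$-fortified channel. Moreover:*

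*(a) $\Lambda_\eta>0$ whenever $P$ has positive capacity.*

*(b) $\Lambda_\eta\ge\frac1{10}C_\eta$ for every binary-input symmetric channel.*

*(c) $\Lambda_\eta\ge\frac38C_\eta$ for every BSC. For fixed $\eta$, the factor $\frac38$ improves to $\frac2\pi-o(1)$ as $p\to\frac12$ and to $1-o(1)$ as $p\to0$.*

*Proof:* The scheme has three parts.

- The quantized state is written in a large base, and its digits are treated as a vector. One scalar control can then move all the digits at once.
- The vector is shrunk linearly in rounds. In each round the supervisor names only a rotation and a scale.
- The vector has integer entries. Once it is small, the supervisor sends it outright and the controller cancels it exactly.

Fix $w,\beta,g_j$ for which the expression in (4) has a value $\Lambda>\ln\lambda$. By continuity we may assume that all values of the $g_j$ are integer multiples of $1/L$ for some integer $L$. Put $\bar G=\sum_j\max_b|g_j(b)|$. Fix $R$ and $\alpha$ with

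$$\ln\lambda<\alpha R<R<\Lambda .$$

We will choose a large integer $m$, and after that a large odd integer $M$.

### A. Packing a vector into the plant

For $z\in\mathbb Z^{m-1}$ write $[z]=\sum_i z_iM^{i-1}$. This map is additive. Every integer of magnitude at most $(M^{m-1}-1)/2$ equals $[z]$ for some $z$ with all $|z_i|<M/2$.

Time is divided into epochs. An epoch starts at a time $t_0$ with a cell width

$$\Delta\ge\Delta_0:=2\Gamma+\frac{\lambda\Omega}{\lambda-1}.$$

Both $t_0$ and $\Delta$ are determined by the noiseless bits, and they satisfy

$$|X_{t_0}|+\Gamma/2\le M^{m-1}\Delta/2. \tag{5}$$

The first epoch has $t_0=0$ and $\Delta=\Delta_0$.

By (5), the observer can round its observation to $\Delta\theta$ with error at most $\Delta/2$, where $\theta=[z]$ and all $|z_i|<M/2$. The controls in the epoch have the form

$$U_{t_0+i}=-\lambda^{i+1}\Delta u_i,\qquad u_i\in\mathbb Z .$$

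Let $\theta_i=\theta-u_0-\dots-u_{i-1}$. Unrolling (2) gives

$$|X_{t_0+i}|+\frac\Gamma2\le\lambda^i\Big(\Delta|\theta_i|+\frac\Delta2+\Gamma+\frac{\Omega}{2(\lambda-1)}\Big)\le\lambda^i\Delta(|\theta_i|+1). \tag{6}$$

Two consecutive observations determine the control between them to within $(\Omega+(1+\lambda)\Gamma)/2$, which is less than $\lambda\Delta/2$. So the observer learns each $u_i$ one step after it is applied. The task in an epoch is to drive the integer $\theta_i$ to zero.

### B. Refinement under supervision

The formula (4) assumes Gaussian coordinates. A short list of rotations makes any vector look Gaussian enough.

**Lemma 3.2.** *Let $\epsilon>0$. For all large $m$ there is a list of $m^2$ orthogonal $m\times m$ matrices with the following property. For every $y\in\mathbb R^m$ with $\|y\|^2=m$, some $Q$ on the list satisfies*

$$\frac1m\sum_{i=1}^m\psi\big((Qy)_i\big)\le E\psi(Z)+\epsilon. \tag{7}$$

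*Proof:* The function $\psi$ is $\beta\bar G$-Lipschitz. So the left side of (7) changes by at most $\beta\bar G\|y-y'\|/\sqrt m$ when $y$ is replaced by $y'$.

For a uniformly random $Q$, the vector $Qy$ is distributed as a standard Gaussian vector rescaled to norm $\sqrt m$. The rescaling factor tends to one in probability. By the law of large numbers, (7) holds with $\epsilon/2$ with probability at least $1/2$ when $m$ is large.

The sphere has a net of radius $\epsilon\sqrt m/(2\beta\bar G)$ with $e^{O(m)}$ points. Among $m^2$ independent draws of $Q$, the probability that some net point has no good draw is at most $e^{O(m)}2^{-m^2}<1$. The Lipschitz bound extends the conclusion from the net to the sphere. $\square$

At the start of each round, the observer holds $z\in\mathbb Z^{m-1}$ such that $[z]$ is the current $\theta_i$. The noiseless bits determine a scale $\sigma$ with $\|z\|\le\sigma\sqrt m$. The epoch begins with $\sigma=M$. Rounds continue as long as

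$$\sigma\ge\sigma_*:=1+\tfrac32m^2L\bar G\sqrt{e\beta},$$

and we take $M\ge\sigma_*$. A round has three steps.

1. The observer appends one real coordinate to $z/\sigma$ to obtain $y\in\mathbb R^m$ with $\|y\|^2=m$. It announces, over the noiseless link, a $Q$ satisfying (7). Put $\zeta=Qy$.

2. Let $q_i$ be row $i$ of $Q$ without its last entry. Round $\sigma q_i/L$ coordinatewise to $c_i\in\mathbb Z^{m-1}$, and add one to the first coordinate if this gives $[c_i]=0$. For $i=1,\dots,m$, the observer sends the word that attains the minimum in (3) at $\zeta_i$. When the $j$-th output $B$ of that word arrives, the controller uses
$$u=[c_i]\,L\,g_j(B).$$

3. Since $[c_i]\neq0$, the observer learns the sum $G_i$ produced by each word. It computes
$$\xi=\frac\beta2\sum_{i=1}^m(\zeta_i-G_i)^2-\frac m2(1+\ln\beta)$$
and announces $\lceil\xi\rceil$. The new vector and scale are
$$z'=z-L\sum_iG_ic_i,\qquad\sigma'=\sigma e^{(\lceil\xi\rceil+1)/m}.$$

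The controller uses $u=0$ during announcements. It is memoryless, because $[c_i]$ depends only on time and the noiseless bits. Since $|\xi|=O(m)$, the announcements take $O(\log m)$ bits. Giving each bit $k$ steps makes the length of a round a fixed number $\ell=mw+O(k\log m)$.

Additivity shows that $[z']$ is the new residual integer. To check the scale, note that $z=\sigma\sum_i\zeta_iq_i$, and that each coordinate of $c_i$ is within $3/2$ of its target. Hence

$$\frac{\|z'\|}{\sqrt m}\le\sigma\Big(\frac1m\sum_i(\zeta_i-G_i)^2\Big)^{1/2}+\frac32mL\bar G .$$

By $\ln x\le x-1$, the square root is at most $e^{\xi/m}$. Since $e^{\xi/m}\ge(e\beta)^{-1/2}$ and $\sigma\ge\sigma_*$, the last term is at most $\sigma e^{\xi/m}/m$. So $\|z'\|\le\sigma'\sqrt m$, as required.

Given the past, the $G_i$ are independent. Using $\|\zeta\|^2=m$, (3) and (7),

$$E\big[e^{\eta\xi}\mid\text{past}\big]=\exp\Big(\eta\sum_i\psi(\zeta_i)-\frac{\eta m}2(1+\ln\beta-\beta)\Big)\le e^{-\eta m(w\Lambda-\epsilon)} .$$

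Take $\epsilon<w(\Lambda-R)$. Since $\sigma'^m\le\sigma^me^{\xi+2}$, all large $m$ satisfy

$$E\big[\sigma'^{\,m\eta}\mid\text{past}\big]\le e^{-\eta R\ell}\sigma^{m\eta}. \tag{8}$$

Fix such an $m$, large enough that also $\alpha m<m-1$.

Once $\sigma<\sigma_*$, the vector $z$ lies in a finite set that does not depend on $M$. The observer announces it, and the controller applies $u=[z]$. This closing stage takes a fixed time $\ell_0$, independent of $M$, and leaves the residual integer equal to zero.

### C. Sampling times and stability

Let $J$ be the number of rounds in an epoch, and let $\sigma_j$ be the scale after $j$ rounds. The epoch lasts $T=J\ell+\ell_0$ steps. By (6), the next epoch satisfies (5) with

$$\Delta'=\max\big\{\Delta_0,\ 2\lambda^TM^{-(m-1)}\Delta\big\}.$$

Condition on everything up to the start of the epoch. Iterating (8) gives

$$E\big[\sigma_j^{m\eta};\,J>j\big]\le\big(M^me^{-R\ell j}\big)^\eta. \tag{9}$$

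On the event $J>j$ we have $\sigma_j\ge1$. Using $\min\{1,x\}\le x^\alpha$,

$$\Pr(J=j+1)\le\big(M^me^{-R\ell j}\big)^{\alpha\eta}.$$

Since $\alpha R>\ln\lambda$, the series

$$\sum_{j\ge0}\Big(2\lambda^{(j+1)\ell+\ell_0}M^{-(m-1)}\Big)^\eta\big(M^me^{-R\ell j}\big)^{\alpha\eta}$$

converges. Its sum is $M^{-\eta(m-1-\alpha m)}$ times a constant independent of $M$. Fix $M$ so that the sum is at most $1/2$.

Let $v_t=E[\Delta^\eta;\text{ an epoch starts at }t]$. Splitting according to the length of the previous epoch gives

$$v_t\le\Delta_0^\eta+\tfrac12\max_{s<t}v_s .$$

Therefore $v_t\le2\Delta_0^\eta$ for all $t$.

It remains to bound the state inside an epoch. During round $j+1$, and during the closing stage if it follows that round, $|\theta_i|+1\le K_1\sigma_j$ for a constant $K_1$ independent of $j$. These times lie in $j\ell\le i<(j+1)\ell+\ell_0$. By (6), (9) and $\sigma_j\le\sigma_j^m$, there is a constant $K_2$ with

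$$E\big[|X_{t_0+i}|^\eta;\,T>i\mid\text{past}\big]\le K_2\Delta^\eta(\lambda e^{-R})^{\eta i}.$$

Summing over the starting time of the epoch that contains $t$,

$$E|X_t|^\eta\le2\Delta_0^\eta K_2\sum_{i\ge0}(\lambda e^{-R})^{\eta i}<\infty .$$

No constant depends on $t$ or on the disturbance and observation noise sequences. This proves stability.

### D. Comparison with the focusing bound

*Positivity.* If the capacity is positive, two inputs have different output laws. Hence some function $g_0$ has means $+1$ and $-1$ under them. Let $\bar g=\max|g_0|$. Take $w=\beta=1$ and $g_1=\gamma g_0$, and choose between the two inputs by the sign of $\zeta$. Hoeffding's lemma gives

$$\psi(\zeta)\le-\gamma|\zeta|+\tfrac12\gamma^2\bar g^2(1+\eta\zeta^2).$$

Averaging over $Z$ and optimizing $\gamma$,

$$\Lambda_\eta\ge\frac1{\pi(1+\eta)\bar g^2}>0 .$$

This is (a). For the BSC we can take $\bar g=1/s$, while (1) gives $C_\eta\sim s^2/(2(1+\eta))$ as $s\to0$. This yields the factor $2/\pi$ in (c).

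*Low noise.* For the BSC take $G=2\sqrt w\sum_j2^{-j}B_j$. Its $2^w$ values are equally spaced in $(-2\sqrt w,2\sqrt w)$. Quantizing $Z$ to the nearest of them has mean squared error $D_w=O(w4^{-w})$. With $\beta=1/D_w$, dominated convergence shows that the expression in (4) tends to $\frac1{2w}\ln(1/D_w)$ as $p\to0$. Letting $w$ grow gives $\liminf_{p\to0}\Lambda_\eta\ge\ln2$. Since $C_\eta\le\ln2$, this yields the factor $1-o(1)$.

*Every BSC.* Let $u=\frac12\ln\frac{1-p}p\in[0,\infty]$ and define

$$F(a)=-\ln\big((1-p)e^{-a}+pe^{a}\big),\qquad\phi(x)=\min\{x,\ 2-x,\ x(2-x)\}.$$

The function $F$ is concave with $F(0)=0$. For $p>0$ it equals $\ln\cosh u-\ln\cosh(u-a)$. We claim that

$$F(xa)\ge\phi(x)F(a)\qquad\text{for }x\ge0,\ 0\le a\le u. \tag{10}$$

This is clear for $p=0$, so let $p>0$.

- For $x\le1$, it is concavity.
- For $1\le x\le2$, we have $|u-xa|\le u-(2-x)a$. So $F(xa)\ge F((2-x)a)\ge(2-x)F(a)$.
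- For $x\ge2$, the quantity $F(xa)+x(x-2)F(a)$ increases with $u$. At $u=a$ it equals $(x-1)^2\ln\cosh a-\ln\cosh((x-1)a)$. This is nonnegative because $y^{-2}\ln\cosh y$ decreases for $y>0$.

Let $a^*$ maximize $F(a)-a^2/(4\eta\ln2)$, and put $s'=F'(a^*)=a^*/(2\eta\ln2)$. Then $0\le a^*\le u$. The BSC $V$ with bias $s'$ is an exponential tilt of $P$, so $F(a^*)=D(V\|P)+a^*s'$. The variational formula for the logarithm of a sum, applied to (1), gives $E_0(\eta)\le D(V\|P)+\eta c(s')$. Since $c(s')\le s'^2\ln2$,

$$F(a^*)-\frac{a^{*2}}{4\eta\ln2}=D(V\|P)+\eta s'^2\ln2\ge E_0(\eta). \tag{11}$$

Concavity also gives $F(a)\ge aF'(a^*)$ on $[0,a^*]$, so

$$a^2/\eta\le2\ln2\cdot F(a)\qquad\text{for }0\le a\le a^*. \tag{12}$$

Take $w=\beta=1$ and $g_1(b)=a^*b/(2\eta)$, with the sign of $\zeta$ as input. By (10),

$$\eta\Lambda_\eta\ge EF\big(a^*|Z|/2\big)-\frac{a^{*2}}{8\eta}\ge E\phi(|Z|/2)\,F(a^*)-\frac{a^{*2}}{8\eta}.$$

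Here

$$E\phi(|Z|/2)=\tfrac12E|Z|-E(|Z|-2)^+-\tfrac14E\big[(|Z|-2)(|Z|-4)^+\big].$$

The three terms are $0.3989\ldots$, $0.0169\ldots$ and less than $10^{-4}$, so $E\phi(|Z|/2)>3/8$. Also $\frac18<\frac38\cdot\frac1{4\ln2}$. Thus (11) gives $\eta\Lambda_\eta\ge\frac38E_0(\eta)$, which completes (c).

*Every binary-input symmetric channel.* Such a channel picks a BSC $v$ with some probability $\omega_v$ and reveals $v$ at the output. An output with $b=-b$ counts as a useless component, on which we set $g_1=0$. Write $\mathcal E=E_0(\eta)$, and let $\mathcal E_v$, $F_v$, $a_v^*$ be the corresponding quantities for component $v$. Then $e^{-\mathcal E}=\sum_v\omega_ve^{-\mathcal E_v}$.

Put $e_v=\min\{\mathcal E_v,1+\mathcal E\}$. By (11) there is an $a_v\in[0,a_v^*]$ with $F_v(a_v)=e_v$. Take $w=\beta=1$, and let $g_1=\pm2a_v/(5\eta)$ on the two outputs of component $v$. Then (10) and (12) give $\eta\Lambda_\eta\ge E\Psi(\tau)$, where

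$$\Psi(x)=-\ln\sum_v\omega_ve^{-xe_v},\qquad\tau=\phi\big(\tfrac25|Z|\big)-\tfrac4{25}\ln2\le1 .$$

We bound $\Psi$ on each side of zero. From $e^{-e_v}\le e^{-\mathcal E_v}+e^{-1-\mathcal E}(1-e^{-\mathcal E_v})$ we get $\Psi(1)\ge(1-1/e)\mathcal E$. By concavity,

$$\Psi(x)\ge0.632\,x\,\mathcal E\qquad\text{for }0\le x\le1 .$$

On the other side,

$$\Psi(-x)\ge-1.157\,(e^{2x}-1)\,\mathcal E\qquad\text{for }x\ge0 .$$

If $\mathcal E\ge1$, this follows from $e_v\le2\mathcal E$. If $\mathcal E\le1$, then $e_v\le2$, so

$$e^{xe_v}-1\le\frac{e_v}2(e^{2x}-1)\le\frac{1-e^{-e_v}}{1-e^{-2}}(e^{2x}-1),$$

and it follows from $\sum_v\omega_v(1-e^{-e_v})\le1-e^{-\mathcal E}\le\mathcal E$.

Gaussian integration gives $E\tau^+>0.21$ and $E(e^{2\tau^-}-1)<0.027$ for the positive and negative parts of $\tau$. Hence

$$\eta\Lambda_\eta\ge(0.632\cdot0.21-1.157\cdot0.027)\,\mathcal E\ge\mathcal E/10 ,$$

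which is (b). $\square$

## IV. Limits of Linear Control

Both results of this section allow the linear controller unlimited memory.

### A. Without supervision

**Theorem 4.1.** *Suppose that every transition probability is at least $p_0>0$ and that no noiseless bits are sent. Then no linear controller makes (2) $\eta$-stable, for any $\lambda>1$ and $\eta>0$.*

*Proof:* Set all noises other than $W_0$ to zero, and fix $n$. By linearity,

$$\lambda^{1-n}X_n=W_0+\sum_{s<n}f_s(B_s)$$

for some functions $f_s$. Let $T_t=\sum_{t\le s<n}(\max f_s-\min f_s)$.

If $T_0<\Omega/2$, then one of the choices $W_0=\pm\Omega/2$ makes $|X_n|\ge\lambda^{n-1}\Omega/4$ with certainty.

Otherwise let $b=\lceil\sqrt n\rceil$, and let $t$ be the first multiple of $b$ with $T_{t+b}\le T_t/3$. Then $t<n$ and $T_t\ge3^{-\sqrt n}\Omega/2$. Condition on the past at time $t$. The outputs at times $s\in[t,t+b)$ with $s<n$ all maximize $f_s$ with probability at least $p_0^b$. They all minimize $f_s$ with at least the same probability.

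These two events confine $\lambda^{1-n}X_n$ to two intervals separated by $T_t-2T_{t+b}\ge T_t/3$. One of the intervals is at distance at least $T_t/6$ from zero. In all cases, some $W_0$ gives

$$E|X_n|^\eta\ge p_0^{\,b}\big(\lambda^{n-1}3^{-\sqrt n}\,\Omega/12\big)^\eta ,$$

and this tends to infinity. $\square$

In Section III the controls have precisely this weakness until the epoch closes. The high digits stay slightly wrong, and only the final noiseless message removes that error.

### B. Addition wastes information

**Theorem 4.2.** *Let $P$ be binary-input symmetric and let $\eta>0$. Suppose that either*

*(i) the likelihood ratio $P(b|1)/P(b|-1)\in[0,\infty]$ takes at least three values, or*

*(ii) $P$ is a BSC with $1<\big(\frac{1-p}p\big)^{1/(1+\eta)}\le\frac53$.*

*Then there are $\delta>0$ and $K'$, depending only on $P$ and $\eta$, such that $\eta$-stability with a linear controller over the $\frac1k$-fortified channel requires*

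$$\ln\lambda\le C_\eta-\delta+K'k^{-1/4}.$$

Condition (i) includes every erasure channel with erasure probability in $(0,1)$. Condition (ii) holds for each BSC with $0<p<1/2$ once $\eta$ is large enough.

The proof rests on a bound for a single channel use. Its first case is a quantitative form of the Choquet–Deny argument [16]. Its second case compares a variable with the sum of two independent copies, in the spirit of Stam's inequality [17]. A star denotes an independent copy.

**Lemma 4.3.** *Let $V$ be a binary-input symmetric channel of capacity $C$. Suppose that it has at least three likelihood ratios, or is a BSC with bias $0<s\le1/4$. Then there are $\vartheta\in[0,1]$ and $\delta\in(0,C]$ such that*

$$\Phi(Y)=(1-\vartheta)H(Y)+\vartheta H(Y+Y^*)$$

*satisfies*

$$\Phi(Y)-\Phi(Y-g(B))\le C-\delta .$$

*Here $Y$ is any finitely supported integer random variable, $A$ is any input jointly distributed with it, $B$ has law $V(\cdot|A)$ given $(Y,A)$, and $g:\mathcal B\to\mathbb Z$ is arbitrary.*

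*Proof:* Discard outputs that never occur, and write $V(b|a)=\bar V(b)(1+as_b)$, where $\bar V$ is the output law for a uniform input. Put $Y'=Y-g(B)$ and $x(y)=E[A|Y=y]$. Let $\nu$ and $\mu$ be the laws of $Y$ and $Y'$.

The pairs $(Y,B)$ and $(Y',B)$ determine each other. Hence

$$d_1:=H(Y)-H(Y')=H(B|Y')-H(B|Y)=E\,D(P_{B|Y}\|\bar V)-D(P_{Y'B}\|\mu\times\bar V). \tag{13}$$

By convexity, the first divergence term is at most $C\,E|x(Y)|$. In particular $d_1\le C$.

Suppose that $d_1\ge C-\epsilon$. Write $o(1)$ for terms that vanish with $\epsilon$, uniformly in $g$ and in the law of $(Y,A)$. By (13) and Pinsker's inequality,

$$E|x(Y)|=1-o(1),\qquad\|P_{Y'B}-\mu\times\bar V\|_1=o(1). \tag{14}$$

*Three likelihood ratios.* Let $\nu_b=(1+s_bx)\nu$, and let $\mathsf T_h$ shift a measure by $h$. The second part of (14) says that

$$\|\nu_b-\mathsf T_{g(b)}\mu\|_1=o(1)\quad\text{for every }b.$$

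Label three outputs so that $s_1<s_2<s_3$. Then $\nu_2=\rho\nu_1+(1-\rho)\nu_3$ for a fixed $\rho\in(0,1)$. It follows that $\|\mu-\mathsf A\mu\|_1=o(1)$, where

$$\mathsf A=\rho\,\mathsf T_{g(1)-g(2)}+(1-\rho)\,\mathsf T_{g(3)-g(2)} .$$

Since $\mathsf A$ is a contraction, $\|\mu-\mathsf A^j\mu\|_1=o(1)$ for each fixed $j$.

Up to a shift, $\mathsf A^j$ is convolution with a Binomial$(j,\rho)$ multiple of $h=g(1)-g(3)$. The $\ell_1$ distance between that binomial law and its unit shift is $O(j^{-1/2})$. So

$$\|\mathsf T_h\mu-\mu\|_1\le O(j^{-1/2})+o(1).$$

On the other hand,

$$\|\mathsf T_h\mu-\mu\|_1=\|\nu_1-\nu_3\|_1+o(1)=s_3-s_1+o(1).$$

Taking $j$ large and then $\epsilon$ small gives a contradiction. The lemma therefore holds with $\vartheta=0$.

*The BSC.* Write $\tilde Y=Y+Y^*$, $\tilde A=A+A^*$ and $\tilde B=B+B^*$, using an independent copy of the whole triple. Let $d_2=H(\tilde Y)-H(Y'+Y'^*)$. Since $g(B)+g(B^*)$ is a function of $\tilde B$, the argument for (13) gives

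$$d_2\le I(\tilde B;\tilde Y)=I(\tilde B;\tilde A)-I(\tilde B;\tilde A\mid\tilde Y). \tag{15}$$

The equality holds because $\tilde B$ depends on $(\tilde Y,\tilde A)$ only through $\tilde A$.

The divergence of the law of $\tilde B$ from $(\frac14,\frac12,\frac14)$ is $2C$ given $A=A^*$, and $c(s^2)$ given $A\ne A^*$. By (14), $EA=EB/s=o(1)$. Thus

$$I(\tilde B;\tilde A)\le C+\tfrac12s^4\ln2+o(1). \tag{16}$$

Since $|\tilde B|\le2$ and $E[\tilde B|\tilde A]=s\tilde A$, Pinsker's inequality gives

$$I(\tilde B;\tilde A\mid\tilde Y)\ge\frac{s^2}8\,E\big(\tilde A-E[\tilde A|\tilde Y]\big)^2. \tag{17}$$

To bound this mean squared error, let $\chi(y)=\pm1$ be the sign of $x(y)$, chosen arbitrarily where it is undefined. By (14), at a cost of $o(1)$ we may replace $A$ by $\chi(Y)$ and treat $B$ as uniform and independent of $Y'$. Define

$$\kappa=\tfrac12\big(\chi(Y'+g(1))-\chi(Y'+g(-1))\big)\in\{-1,0,1\}.$$

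Then $E\kappa=E[BA]+o(1)=s+o(1)$. Since $E\kappa^2\ge|E\kappa|$, we have $\operatorname{Var}\kappa\ge s(1-s)-o(1)$.

The event $B\ne B^*$ has probability $1/2$. Given this event and $(Y',Y'^*)$, the sum $\tilde Y$ is fixed. Meanwhile $\tilde A$ takes two equally likely values that differ by $2(\kappa-\kappa^*)$. So the mean squared error in (17) is at least

$$\tfrac12E(\kappa-\kappa^*)^2-o(1)\ge s(1-s)-o(1).$$

Combining (15)–(17),

$$d_2\le C-\frac{s^3}8\big(1-s-4s\ln2\big)+o(1).$$

The bracket is positive for $s\le1/4$. Hence, for some $\epsilon>0$, the inequality $d_1\ge C-\epsilon$ implies $d_2\le C-\epsilon$. Always $d_1\le C$ and $d_2\le\ln3$. So for a small enough $\vartheta>0$, the combination $(1-\vartheta)d_1+\vartheta d_2$ is uniformly below $C$. $\square$

### C. From one channel use to stability

*Proof of Theorem 4.2:* We use the change of measure familiar from the sphere-packing bound. Let

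$$r(b)=\tfrac12\sum_aP(b|a)^{\frac1{1+\eta}},\qquad V(b|a)=e^{E_0(\eta)}P(b|a)^{\frac1{1+\eta}}\,r(b)^\eta .$$

This $V$ is a binary-input symmetric channel with the same support as $P$. Its likelihood ratios are those of $P$ raised to the power $1/(1+\eta)$, so Lemma 4.3 applies to it. Let $C$ be its capacity, and let $D=D(V(\cdot|a)\|P(\cdot|a))$, which is the same for both inputs. Substitution gives

$$\ln\frac VP+\eta\ln\frac V{\bar V}=E_0(\eta)$$

on the support, and hence

$$D+\eta C=E_0(\eta). \tag{18}$$

Suppose that a linear controller achieves $\eta$-stability with bound $K$. Fix $\epsilon>0$ and put $R=\ln\lambda-(D+2\epsilon)/\eta$. By (18), it suffices to show that

$$R\le C-\delta+K'k^{-1/4}$$

with $K'$ independent of $\epsilon$. We may assume $R>0$.

Let $N=\lceil e^{nR}\rceil$ and let $\Theta$ be uniform on $\{0,\dots,N-1\}$. Take $W_0=\Omega(\Theta/N-1/2)$ and set all other noises to zero. Write $S=S^{n-1}$, so that $H(S)\le\lceil n/k\rceil\ln2$. By linearity,

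$$\frac N\Omega\lambda^{1-n}X_n=\Theta-\sum_{s<n}f_s(B_s;S)$$

for some real functions $f_s$. Round them to integer functions $g_s$, and define

$$Y_t=\Theta-\sum_{s<t}g_s(B_s;S).$$

Now run the same observer and controller over $V$. By symmetry, the log-likelihood ratio of $V$ to $P$ is a sum of $n$ iid terms with mean $D$. Markov's inequality under $P$ then gives

$$\Pr\nolimits_V\big(|X_n|>e^{n(D+2\epsilon)/\eta}\big)\le o(1)+e^{n(D+\epsilon)}Ke^{-n(D+2\epsilon)}\to0 .$$

Outside this event $|Y_n|\le n/2+2\lambda/\Omega$. Given $S$, the variable $Y_n$ takes at most $N|\mathcal B|^n$ values. Fano's inequality therefore gives $H(Y_n|S)=o(n)$.

Let $\Phi_t$ be $\Phi$ of the conditional law of $Y_t$ given $S$, averaged over $S$. Since $H\le\Phi\le2H$,

$$\Phi_0-\Phi_n\ge nR-H(S)-o(n). \tag{19}$$

Conditioning on $S$ disturbs the channel law, because $S$ includes bits sent later. We show that the disturbance is small on average. Let $\mathcal F_t=(\Theta,B_0,\dots,B_{t-1})$, which determines $A_t$. Given $(\mathcal F_t,S)$, couple $B_t$ maximally with a variable $\hat B_t$ of law $V(\cdot|A_t)$. Let $\pi_t(S)$ be the probability, given $S$, that the two differ. Pinsker's inequality and the chain rule give

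$$\sum_{t<n}E\,\pi_t(S)^2\le\frac12\sum_{t<n}I(B_t;S\mid\mathcal F_t)\le\frac12H(S). \tag{20}$$

For each value of $S$, Lemma 4.3 applies to $(Y_t,A_t,\hat B_t)$. As in (13), the drop in $\Phi$ is a combination of four conditional entropies, each of one channel output or of a pair of them.

Suppose that a variable with values in a set of size $J$ and its conditioning variable are jointly altered on an event of probability $\pi$. Conditioning on the indicator of that event shows that the conditional entropy changes by at most $h_2(\pi)+\pi\ln J=O(\sqrt\pi)$, where $h_2$ is the binary entropy. Replacing $\hat B_t$ by $B_t$ therefore gives

$$\Phi_t-\Phi_{t+1}\le C-\delta+K_3\,E\sqrt{\pi_t(S)},$$

with $K_3$ depending only on $|\mathcal B|$. Sum over $t$, apply Jensen's inequality with (20), and compare with (19). Letting $n\to\infty$,

$$R\le C-\delta+\frac{\ln2}k+K_3\Big(\frac{\ln2}{2k}\Big)^{1/4},$$

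which is the required bound. $\square$

## V. Conclusion

A supervisor of arbitrarily low rate can take over a fixed share of the decoder's job. Consider the BSC with crossover probability $0.02$, the example in [1], under mean-square stability. The focusing bound is $\lambda\approx1.41$. Without noiseless bits, no linear controller handles any $\lambda>1$. With one noiseless bit in every million steps, or at any other positive rate, Theorem 3.1 shows that the law $U_t=K_tB_t+V_t$ handles every $\lambda\le1.13$.

The result concerns the threshold, and the moment bound it provides is very large. The observer remains nonlinear. The gains must also be applied to within a bounded absolute error, since their low-order digits carry part of the vector.

The exact threshold for linear controllers is not determined here. As the noiseless rate vanishes, it lies between $\Lambda_\eta$ and a value strictly below $C_\eta$ on the channels of Theorem 4.2. We do not know whether $\Lambda_\eta$ is tight, nor whether the loss remains strict for a BSC outside condition (ii).

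## References

[1] A. Sahai, "Stabilization using both noisy and noiseless feedback," arXiv:cs/0610141, 2006.

[2] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, 2006.

[3] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inf. Theory*, vol. 54, no. 5, 2008.

[4] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, no. 7, 2004.

[5] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, no. 7, 2000.

[6] R. Bansal and T. Başar, "Simultaneous design of measurement and control strategies for stochastic systems with feedback," *Automatica*, vol. 25, no. 5, 1989.

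[7] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, 1966.

[8] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.

[9] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[10] R. T. Sukhavasi and B. Hassibi, "Error correcting codes for distributed control," arXiv:1112.4236, 2011.

[11] A. Lalitha, A. Khina and T. Javidi, "Causal posterior matching and its applications," arXiv:2012.03492, 2020.

[12] Y. Zong, "Fixed-length feedback reliability of finite discrete memoryless channels," arXiv:2612.28071, 2026.

[13] A. S. Morse, "Supervisory control of families of linear set-point controllers, Part 1: Exact matching," *IEEE Trans. Autom. Control*, vol. 41, no. 10, 1996.

[14] A. Ribeiro, G. B. Giannakis and S. I. Roumeliotis, "SOI-KF: Distributed Kalman filtering with low-cost communications using the sign of innovations," *IEEE Trans. Signal Process.*, vol. 54, no. 12, 2006.

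[15] S. Vargaftik, R. Ben-Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak and M. Mitzenmacher, "DRIVE: One-bit distributed mean estimation," in *Advances in Neural Information Processing Systems*, 2021.

[16] G. Choquet and J. Deny, "Sur l'équation de convolution $\mu=\mu*\sigma$," *C. R. Acad. Sci. Paris*, vol. 250, 1960.

[17] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, vol. 2, 1959.
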